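\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\title{Preconditioned L-SVRG with Adaptive Sampling:\\ Higher-Order Rates from Gradients Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With importance sampling, the cost of a variance-reduced method is governed by the average smoothness of the components. \citet{zlk} asked when a sampler that reacts to the observed gradients can do better. We show that if the components are convex with Lipschitz second or third derivatives, adaptivity removes the gradient Lipschitz constants from the query complexity, up to logarithms. A sum of $n$ convex quadratics on $\R^d$ can be minimized with $\tO(n+d)$ component gradients. For $d\le n$, accuracy $\epsilon$ costs $\tO(n+n^{5/7}\epsilon^{-2/7})$ gradients under Lipschitz Hessians and $\tO(n+n^{4/5}\epsilon^{-1/5})$ under Lipschitz third derivatives. The first of these rates was previously known with an oracle that returns whole Hessians. On ill-conditioned problems, and as long as they amount to at most $\sqrt d$ passes, both rates are optimal up to logarithms, even among methods that see derivatives of all orders. Adaptivity is necessary: every method that draws its indices in advance needs $\Omega(\min\{nd,\sqrt{n/\epsilon}\})$ gradients, already for quadratics with equal smoothness constants.
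\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:obj}
\min_{x\in\R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
whose components are convex and $L_i$-smooth. They are black boxes: a \emph{query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Suppose that $F$ has a minimizer with $\|x^\star\|\le R$. Let $L\ge\max_iL_i$ and $\kappa:=LR^2/\epsilon$. Accelerated variance reduction finds an \emph{$\epsilon$-solution}, that is, a point with $F(x)-F(x^\star)\le\epsilon$, in $\tO(n+\sqrt{n\kappa})$ queries \citep{katyusha}. Drawing $i$ with probability proportional to $L_i$ replaces $L$ by the mean of the $L_i$ \citep{katyusha,qian}.

\citet{zlk} learn the sampling distribution of L-SVRG and L-Katyusha during the run. Their aim is to match importance sampling without knowing the $L_i$, and to surpass it where possible. Their bounds express the comparison through a cumulative variance term, which they do not bound in general. This leaves a basic question. \emph{Can an adaptive choice of components achieve a lower complexity than every rule specified in advance, and by how much?} They also suggest combining adaptive sampling with quasi-Newton methods.

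We show that this combination changes the rate. Suppose that the $p$-th derivative of each $f_i$ is $M$-Lipschitz, with $p\in\{2,3\}$, and let $Q:=MR^{p+1}/\epsilon$. Least-squares, logistic and softmax losses satisfy this condition. For $d\le n$ and $\kappa\ge Cn$, the numbers of queries compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Components & Indices drawn in advance & Adaptive sampling\\ \hline
quadratic & $\widetilde\Theta(\min\{\sqrt{n\kappa},nd\})$ & $\tO(n)$\\
Lipschitz Hessian & $\widetilde\Theta(\min\{\sqrt{n\kappa},nd\})$ & $\tO(n+n^{5/7}Q^{2/7})$\\
Lipschitz third derivative & $\widetilde\Theta(\min\{\sqrt{n\kappa},nd\})$ & $\tO(n+n^{4/5}Q^{1/5})$\\ \hline
\end{tabular}
\end{center}
In the last column $L$ enters only through logarithms. A very crude bound on it is therefore enough, and the individual $L_i$ are never used.

\textbf{Contributions.} We give a sampler that stays with a component for as long as that component shows curvature missing from a shared preconditioner. It stops after $\tO(n+d)$ queries, and on quadratic sums L-SVRG then converges at a rate independent of the condition number (Theorem~\ref{thm:quad}). Our main result, Theorem~\ref{thm:main}, extends this to a global guarantee for nonquadratic sums in every dimension. Theorem~\ref{thm:lower} gives lower bounds in dimensions small enough to match it. Theorem~\ref{thm:obl} shows that none of the improvement is available without adaptive sampling. The gain from adaptivity reaches a factor $\min\{n,d\}$, up to logarithms.

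\textbf{Related work.} Our inner solver is L-SVRG \citep{kovalev}. Like \citet{zlk}, \citet{namkoong} and \citet{borsos} use feedback to reduce the variance of a gradient estimate. We use it to decide whose curvature to measure. \citet{ws} proved that $n+\sqrt{n\kappa}$ is optimal up to logarithms for smooth sums. Their instances have dimension much larger than $n$, so there is no conflict with the table.

For a single function, the rate $\epsilon^{-2/7}$ with Hessians is due to \citet{ms} and is optimal \citep{ass}. For finite sums with an oracle that returns component Hessians, \citet{zhang} identified the rate $n+n^{5/7}\epsilon^{-2/7}$, and \citet{tsedenov} obtained $n+n^{6/7}\epsilon^{-2/7}$ under a weaker, averaged assumption. Simulating that oracle by finite differences multiplies the cost by $d$. For $d\le n$ we attain the first rate without this factor. \citet{lazy} and \citet{jiang} reduce the cost of Hessian information for a single function.

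Incremental quasi-Newton methods keep one Hessian estimate per component and have local guarantees \citep{iqn,lisr}. SVRG has been combined with sketched preconditioners by \citet{gonen} and \citet{promise}. To our knowledge, none of these methods has an $\tO(n+d)$ bound for general quadratic components.

Several tools are borrowed. The sampler makes Nystr\"om updates along greedily chosen directions, in the spirit of \citet{greedy}, and counts them with a determinant, as in \citet{cmp}. The outer loop combines the contracted subproblems of \citet{contract} with the acceleration of \citet{ms} and the damped steps of \citet{carmon}. Controlling a third derivative by convexity is an idea of \citet{nesterov}. The lower bounds use Wishart matrices as in \citet{bhsw}, a chain whose links are spread over the components as in \citet{zhang}, and a smooth version of the wall of \citet{bubeck}.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|x\|_B^2=x^\top Bx$ and $D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. Unmarked norms are Euclidean or the induced operator norms. The letters $c,C$ denote positive absolute constants. A tilde over $O$, $\Omega$ or $\Theta$ hides powers of logarithms of the problem parameters and of the failure probability.

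\textbf{Organization of the paper.} Section~\ref{sec:alg} describes the methods, Section~\ref{sec:conv} states the upper and lower bounds, and Section~\ref{sec:concl} discusses their limits. The appendices contain the proofs.

\section{AP-LSVRG and Acc-AP-LSVRG}\label{sec:alg}
To minimize $\psi=\frac1n\sum_i\psi_i$ over a closed convex set $\mathcal C$, L-SVRG with preconditioner $B$ and parameter $L'$ keeps an iterate $u$ and a snapshot $y$, initially equal. It draws $i$ uniformly and sets
\begin{equation}\label{eq:svrg}
u^+=\argmin_{x\in\mathcal C}\ \ip{\nabla\psi_i(u)-\nabla\psi_i(y)+\nabla\psi(y)}{x}+3L'\|x-u\|_B^2 .
\end{equation}
With probability $1/n$ it also replaces $y$ by $u$. If $\nabla^2\psi_i\preceq L'B$ and $\nabla^2\psi\succeq\mu'B$, the error halves every $O(n+L'/\mu')$ steps, so a condition number of order $n$ costs nothing. Consequently $B$ does not have to approximate the Hessian of the sum. It only has to lie below that Hessian and above each \emph{single} term $\nabla^2\psi_i/n$, up to constants.

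Algorithm~\ref{alg:cs} builds such a matrix. For $H\succeq0$ and a subspace $\mathcal S$ with orthonormal basis matrix $S$, define
\begin{equation}\label{eq:nys}
H[\mathcal S]:=Y\big(I+\tfrac12(S^\top Y+Y^\top S)\big)^{-1}Y^\top,\qquad Y=HS,
\end{equation}
with $H[\{0\}]=0$. The parameter $\Lambda$ is a logarithmic factor specified in each theorem. No Hessian is queried. For a unit vector $s$, the product $\nabla^2h(u)s$ is replaced by $(\nabla h(u+ts)-\nabla h(u-ts))/(2t)$, and other vectors are normalized first. If the $p$-th derivative of $h$ is $m$-Lipschitz, the error is at most $mt^{p-1}$. We choose $t$ to make this at most $e^{-5\Lambda}$.

\begin{algorithm}[t]
\caption{Curvature sampler $\mathrm{CS}(h_1,\dots,h_n;u,P,\tau)$}\label{alg:cs}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} $G=0$, $q=\lceil20\Lambda\rceil$.
\FOR{$i=1,\dots,n$}
\STATE Write $H_i=\nabla^2h_i(u)$ and set $\mathcal S=\{0\}$.
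\REPEAT
\STATE Set $B=P+G+H_i[\mathcal S]$. Draw a uniform unit vector $g$ and compute $s=(B^{-1}H_i)^qB^{-1/2}g$.
\STATE If $s\ne0$ and $\|s\|_{H_i}^2\ge2\tau\|s\|_B^2$, \emph{accept} $s$ and set $\mathcal S\leftarrow\mathcal S+\R s$.
\UNTIL{$s$ is not accepted}
\STATE $G\leftarrow G+H_i[\mathcal S]$.
\ENDFOR
\STATE {\bfseries Output:} $G$.
\end{algorithmic}
\end{algorithm}

The number of queries spent on a component depends on its answers and on those of the earlier components. This is where adaptivity matters. Each accepted direction at least doubles $\det B$, so all components share one budget of $\tO(d)$ directions.

For quadratics, one call of the sampler followed by \eqref{eq:svrg} suffices. In general the Hessians move. A small error in each of them is multiplied by $n$ in the sum, so $B$ need not remain below the Hessian at nearby points. Lemma~\ref{lem:model} gets around this: by convexity, a multiple of $H[\mathcal S]$ is a lower bound on the Bregman divergence from the point where it was measured, with \emph{no additive error}. We use this fact twice.

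First, it makes proximal steps contract in a metric that is measured again after each step. This gives adaptively preconditioned L-SVRG (AP-LSVRG, Algorithm~\ref{alg:inner}), which minimizes
\begin{equation}\label{eq:Phi}
\Phi_\alpha(u):=\alpha\phi(u)+\tfrac12\|u-v\|_P^2,\qquad \phi=\textstyle\sum_i\phi_i .
\end{equation}
Second, it allows the accelerated method (Acc-AP-LSVRG, Algorithm~\ref{alg:outer}) to keep a fraction $\beta$ of the measured curvature permanently, which limits the cost of later measurements. Algorithm~\ref{alg:outer} is written for $R=1$, and the general case follows by rescaling $x$.

\begin{algorithm}[t]
\caption{AP-LSVRG$(\phi_1,\dots,\phi_n;\alpha,v,P,\rho)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} $u^0=v$, $\mathcal C=\{u:\|u-v\|\le3\rho\}$, $J=\lceil C\Lambda\rceil$.
\FOR{$j=0,\dots,J-1$}
\STATE $B_j=P+\mathrm{CS}(\alpha\phi_1,\dots,\alpha\phi_n;u^j,P,36)$.
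\STATE Let $\psi_i(u)=n\alpha\phi_i(u)+\frac12\|u-v\|_P^2+\frac18\|u-u^j\|_{B_j}^2$.
\STATE Obtain $u^{j+1}$ by $\lceil Cn\Lambda\rceil$ steps of \eqref{eq:svrg} from $u^j$, with $B=B_j$ and $L'=300n$.
\ENDFOR
\STATE {\bfseries Output:} $u^J$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Acc-AP-LSVRG}\label{alg:outer}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $L,M,p,\epsilon$ and an integer $k\ge1$. Set $\rho=k^{-1/2}$, $m=2Q/(nk^{p+1})$, $\beta=1/(100(1+m))$.
\STATE {\bfseries Initialize:} $w=v=0$, $A=1/L$, $P=I$.
\WHILE{$A<2/\epsilon$}
\STATE Set $a=A/k$ and $\phi_i(u)=\frac1n\big[(A+a)f_i\big(\frac{Aw+au}{A+a}\big)-Af_i(w)\big]$.
\FOR{$\alpha=2^{-\lceil\log_2(8\kappa/\rho)\rceil},\dots,\frac14,\frac12,1$}
\STATE $z=\text{AP-LSVRG}(\phi_1,\dots,\phi_n;\alpha,v,P,\rho)$. Leave this loop if $\|z-v\|_P\ge\rho$.
\ENDFOR
\STATE With the last $\alpha$ and $z$, compute $G=\mathrm{CS}(\alpha\phi_1,\dots,\alpha\phi_n;z,P,2)$.
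\STATE $(A,w,v,P)\leftarrow\big(A+\alpha a,\ \frac{Aw+\alpha az}{A+\alpha a},\ z,\ P+\beta G\big)$.
\ENDWHILE
\STATE {\bfseries Output:} $w$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}
The results use the following conditions on \eqref{eq:obj}.

\begin{assump}[Convexity]\label{as:cvx}
Every $f_i$ is convex on $\R^d$, and $F$ has a minimizer $x^\star$ with $\|x^\star\|\le R$.
\end{assump}
\begin{assump}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assump}
\begin{assump}[Higher-order smoothness]\label{as:high}
For some $p\in\{2,3\}$ and $M\ge0$, every $\nabla^pf_i$ is $M$-Lipschitz.
\end{assump}

\subsection{Convergence analysis for quadratic sums}
\begin{theorem}\label{thm:quad}
Let the $f_i$ be quadratics satisfying Assumptions~\ref{as:cvx} and~\ref{as:smooth}, with $\nabla^2F\succeq\mu I$ and $\mu>0$. Let $\delta\in(0,1)$, let $\Lambda=C\log(2ndL/(\mu\delta))$, and let
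\[
d_\mu:=\log_2\det(I+\nabla^2F/\mu)\le d\log_2(1+L/\mu).
\]
With probability at least $1-\delta$, the matrix $B=I+\mathrm{CS}(\frac{f_1}{n\mu},\dots,\frac{f_n}{n\mu};0,I,2)$ is computed with $O((n+d_\mu)\Lambda)$ queries and has the following property. The snapshots of \eqref{eq:svrg}, run with $\psi_i=f_i$, $\mathcal C=\R^d$ and $L'=8n\mu$, satisfy
\[
\E\big[F(y^T)-F(x^\star)\big]\le145\Big(1-\frac1{96n}\Big)^T\big(F(y^0)-F(x^\star)\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:quad}. A step of \eqref{eq:svrg} costs $O(1)$ queries on average, so the total is $\tO(n+d)$. Equivalently, a system $(\sum_iH_i)x=b$ with positive semidefinite $H_i$ of arbitrary rank can be solved with $\tO(n+d)$ products $H_is$. Conjugate gradients may use $nd$ such products.

\subsection{Convergence analysis of Acc-AP-LSVRG}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cvx}--\ref{as:high} hold, with $\kappa\ge1$, and let $\delta\in(0,1)$. Set
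\[
k=\Big\lceil\max\Big\{1,\ \Big(\frac{72Q}n\Big)^{\frac2{3p+1}},\ \Big(\frac{dQ}{n^2}\Big)^{\frac1{p+2}}\Big\}\Big\rceil,\qquad\Lambda=C\log\frac{2ndk\kappa}\delta .
\]
With probability at least $1-\delta$, Acc-AP-LSVRG returns an $\epsilon$-solution after $O((nk+d)\Lambda^5)$ gradient queries. This number is
\begin{align*}
&\tO\big(n+d+n^{5/7}Q^{2/7}+n^{1/2}(dQ)^{1/4}\big)&&\text{for }p=2,\\
&\tO\big(n+d+n^{4/5}Q^{1/5}+n^{3/5}(dQ)^{1/5}\big)&&\text{for }p=3.
\end{align*}
\end{theorem}
The proof is in Appendix~\ref{app:main}. If $d\le n$, the terms containing $d$ can be dropped, which gives the table in the introduction. When $Q$ and $\kappa$ are comparable, the number of passes over the data falls from $(\kappa/n)^{1/2}$ to $(\kappa/n)^{2/7}$ or $(\kappa/n)^{1/5}$.

If $F$ is also $\mu$-strongly convex, a run with accuracy $\mu R^2/8$ halves the bound $R$ on the distance to $x^\star$. Restarting $O(\log(2+\mu R^2/\epsilon))$ times therefore gives the same bounds with $Q=MR^{p-1}/\mu$. For example, for $p=2$ and $d\le n$ the cost is
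\[
\tO\big(n+n^{5/7}(MR/\mu)^{2/7}\big),
\]
in which both $L/\mu$ and $1/\epsilon$ appear only inside logarithms.

\subsection{Optimality and the benefit of adaptive sampling}
Fix $n,d\ge2$ and $L,M,R,\epsilon$. A method \emph{succeeds with $N$ queries} if, on every instance satisfying Assumptions~\ref{as:cvx}--\ref{as:high}, it makes at most $N$ queries and returns an $\epsilon$-solution with probability at least $2/3$. It may use any randomization, any computation and any query points.

\begin{theorem}\label{thm:lower}
Suppose that $\kappa\ge Cn$ and that a method succeeds with $N$ queries.
\begin{enumerate}
\item[(i)] $N\ge c(n+\min\{d,\sqrt\kappa\})$, even if all components are quadratic.
\item[(ii)] $N\ge nk/80$ for every positive integer $k\le n/2$ such that
\[
\kappa\ge Cnk^2,\qquad Q\ge Cnk^{(3p+1)/2},\qquad d\ge Ck^2\log n .
\]
This holds even if a query $(i,x)$ returns the derivatives of $f_i$ at $x$ of all orders.
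\end{enumerate}
\end{theorem}

Call a method \emph{oblivious} if its whole sequence of indices is drawn before any answer is seen. The law of the sequence is arbitrary and may depend on the exact constants $L_1,\dots,L_n$. The query points may still depend on the answers. This class includes fixed importance sampling, cyclic orders, reshuffling, and full gradients at prescribed or independently drawn times.

\begin{theorem}\label{thm:obl}
If $\kappa\ge Cn$ and an oblivious method succeeds with $N$ queries, then $N\ge c\min\{\sqrt{n\kappa},nd\}$. This holds even if all components are quadratic and $L_1=\dots=L_n=L$.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:lower}. Theorem~\ref{thm:obl} is tight up to logarithms, by Katyusha and by the center-of-gravity method with full gradients \citep{ny}.

Now let $d\le n$ and $\kappa\ge Cn$, and put
\[
K:=1+\min\big\{(\kappa/n)^{1/2},\ (Q/n)^{2/(3p+1)}\big\}.
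\]
The better of Theorem~\ref{thm:main} and Katyusha takes $\tO(nK)$ queries. If $K\le\sqrt d$, Theorem~\ref{thm:lower} gives $\widetilde\Omega(nK)$: use (ii) with $k=\lfloor cK/\sqrt{\log n}\rfloor$, or (i) if this integer is zero. In this range the comparison is therefore complete.

\emph{The optimal number of passes is $\widetilde\Theta(K)$ with adaptive sampling and $\widetilde\Theta(\min\{\sqrt{\kappa/n},d\})$ without it. Once sampling is adaptive, access to Hessians or higher derivatives saves at most logarithmic factors.}

For quadratics with $\kappa\ge Cnd^2$, the two query complexities are $\widetilde\Theta(n+d)$ and $\widetilde\Theta(nd)$, for all $n$ and $d$.

\section{Conclusion and future directions}\label{sec:concl}
Fixed importance sampling replaces the largest smoothness constant by the average. For components with Lipschitz second or third derivatives, adaptive sampling reduces the dependence on these constants to a logarithm. When $d\le n$, it also gives a gradient method the rate of a higher-order method.

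Some questions remain. For $d>n$, the last term in Theorem~\ref{thm:main} can exceed the sum of the others, by a factor of at most $(Q/n)^{1/28}$ for $p=2$ and $(Q/n)^{1/25}$ for $p=3$. We do not know whether that term is necessary. Theorem~\ref{thm:lower}(ii) does not reach beyond $\sqrt d$ passes, and our analysis does not cover $p\ge4$. The method takes $M$ and $R$ as inputs.

Our bounds count queries. The method stores $O(d^2)$ numbers and does $\mathrm{poly}(d)$ arithmetic per query, and we have not tested it numerically. The results are most relevant when components are expensive black boxes, such as clients in federated learning. We claim no improvement in running time for linear models whose data are given explicitly.

\appendix
\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:quad}}\label{app:quad}
Apply Lemma~\ref{lem:cs} with $H_i=\nabla^2f_i/(n\mu)$, $P=I$ and $\tau=2$. Finite differences are exact for quadratics, so part (b) gives $B\preceq I+\nabla^2F/\mu\preceq2\nabla^2F/\mu$. By part (c), at most $d_\mu$ directions are accepted, which gives the query bound. By part (a), $\nabla^2f_i\preceq8n\mu B$.

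Lemma~\ref{lem:svrg} now applies with $L'=8n\mu$ and $\mu'=\mu/2$, and its contraction factor is $1-1/(96n)$. In its notation, $\mathcal D(y)=2(F(y)-F(x^\star))$ and
\[
\mathcal V^T\ge\frac{\mathcal D(y^T)}{72\mu},\qquad \mathcal V^0\le\Big(\frac2\mu+\frac1{72\mu}\Big)\mathcal D(y^0).
\]
The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $R=1$. Put $\xi=e^{-\Lambda}$ and $T=k\lceil\log_2(2\kappa)\rceil+4k$, and define the potential
\[
\Psi:=A\big(F(w)-F(x^\star)\big)+\tfrac12\|v-x^\star\|_P^2 .
\]
Initially $\Psi\le1$. We show by induction that each of the first $T$ iterations increases $\Psi$ by at most $6\xi$. Since $6\xi T\le1$, this keeps $\Psi\le2$.

These iterations make $O(T\Lambda^2)$ calls to CS and to \eqref{eq:svrg}. Conditionally on the success of the earlier calls, each fails with probability at most $2nd^{3/2}\xi$. The total is at most $\delta$, and we work on the event that no call fails.

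\textbf{Step 1: bounds within an iteration.} We always have $P\succeq I$. The induction hypothesis gives $\|v-x^\star\|\le2$. The point $w$ is a convex combination of current and earlier values of $v$, so $\|w-x^\star\|\le2$ as well. Since $a\le A<2/\epsilon$,
\begin{equation}\label{eq:crude}
\|\nabla\phi(v)\|\le8\kappa,\qquad\nabla^2\phi\preceq2\kappa I,\qquad\|P\|\le1+T(2\kappa+1),
\end{equation}
where the last bound uses Lemma~\ref{lem:cs}(b). Choosing the constant in $\Lambda$ large enough makes the fixed polynomials in $n,d,k,\kappa$ that occur below at most $e^\Lambda$.

Each $\phi_i$ is convex. Its $p$-th derivative is Lipschitz with constant $aM/(n(k+1)^p)\le m$. The choice of $k$ gives
\begin{equation}\label{eq:small}
m(6\rho)^{p-1}\le\frac{72Q}{nk^{(3p+1)/2}}\le1 .
\end{equation}
Thus Lemma~\ref{lem:model} applies to $\alpha\phi_i$ with $\nu=1$, for all $\alpha\le1$ and any two points of the ball $\mathcal C$.

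\textbf{Step 2: the inner solver.} Let $z_\alpha$ minimize $\Phi_\alpha$ over $\R^d$. We claim that if $z_\alpha\in\mathcal C$, then Algorithm~\ref{alg:inner} returns a point $z\in\mathcal C$ with
\begin{equation}\label{eq:acc}
\|\nabla\Phi_\alpha(z)\|\le\xi .
\end{equation}
By Lemma~\ref{lem:cs}(a), $\alpha\nabla^2\phi_i(u^j)\preceq144B_j$. By \eqref{eq:upper}, $\alpha\nabla^2\phi_i\preceq289B_j$ on $\mathcal C$. Hence $\frac14B_j\preceq\nabla^2\psi_i\preceq300nB_j$ on $\mathcal C$.

The function $u\mapsto\ip{\nabla\psi(u)}{u-z_\alpha}$ is nonpositive at the minimizer of $\psi$ over $\mathcal C$. By \eqref{eq:crude} it is $e^\Lambda$-Lipschitz on $\mathcal C$, and the initial Lyapunov value in Lemma~\ref{lem:svrg} is at most $e^\Lambda$. That lemma and Markov's inequality therefore give, except with probability $\xi$,
\begin{equation}\label{eq:vi}
\ip{\nabla\psi(u^{j+1})}{u^{j+1}-z_\alpha}\le\xi^5 .
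\end{equation}
A Chernoff bound on the number of snapshots shows that the run uses $O(n\Lambda)$ queries, again except with probability $\xi$.

Let $e_j=\|u^j-z_\alpha\|_{B_j}^2$, with the convention $B_J=P$. Sum \eqref{eq:lower} over $i$ at the point $u^{j+1}$ and use Lemma~\ref{lem:cs}(b). The error $\xi I$ is absorbed by the term $\frac12\|\cdot\|_P^2$ of $D_{\Phi_\alpha}$. This gives the first inequality in
\begin{align*}
\tfrac18e_{j+1}&\le D_{\Phi_\alpha}(z_\alpha,u^{j+1})\le\ip{\nabla\Phi_\alpha(u^{j+1})}{u^{j+1}-z_\alpha}\\
&\le\tfrac14\ip{B_j(u^j-u^{j+1})}{u^{j+1}-z_\alpha}+\xi^5\le\tfrac1{16}e_j+\xi^5 .
\end{align*}
The remaining ones use, in order, the minimality of $z_\alpha$, \eqref{eq:vi}, and $x^\top By\le\frac14\|x+y\|_B^2$. Thus $e_J\le2^{-J}e^\Lambda+16\xi^5\le\xi^4$. Since $\nabla\Phi_\alpha$ is $e^\Lambda$-Lipschitz, \eqref{eq:acc} follows.

\textbf{Step 3: the search over $\alpha$.} We check that $z_\alpha\in\mathcal C$ for every value tried. For the first value, $\|z_\alpha-v\|_P\le\alpha\|\nabla\phi(v)\|\le\rho$ by \eqref{eq:crude}. If the search proceeds from $\alpha$ to $2\alpha$, then \eqref{eq:acc} and strong convexity give $\|z_\alpha-v\|_P\le\rho+\xi\le\frac32\rho$.

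Write $s_1=z_\alpha-v$ and $s_2=z_{2\alpha}-v$. Then $\alpha\nabla\phi(z_\alpha)=-Ps_1$ and $2\alpha\nabla\phi(z_{2\alpha})=-Ps_2$. Monotonicity of $\nabla\phi$ gives $(2s_1-s_2)^\top P(s_2-s_1)\ge0$, so
\[
2\|s_1\|_P^2+\|s_2\|_P^2\le3\|s_1\|_P\|s_2\|_P .
\]
Hence $\|s_2\|\le\|s_2\|_P\le2\|s_1\|_P\le3\rho$.

\textbf{Step 4: the potential.} Let $\alpha,z,G$ be the final values in the iteration, and mark updated quantities by a plus sign. We have
\[
A^+w^+=(1-\alpha)Aw+\alpha(A+a)\frac{Aw+az}{A+a}.
\]
Convexity of $F$ gives both $A^+F(w^+)\le AF(w)+\alpha\phi(z)$ and $\phi(x^\star)\le aF(x^\star)$. Therefore
\begin{equation}\label{eq:val}
A^+\big(F(w^+)-F(x^\star)\big)\le A\big(F(w)-F(x^\star)\big)+\alpha\phi(z)-\alpha\phi(x^\star).
\end{equation}
Expanding $\Phi_\alpha(x^\star)$ around $z$ gives the identity
\begin{align*}
\alpha\phi(z)-\alpha\phi(x^\star)={}&\tfrac12\|x^\star-v\|_P^2-\tfrac12\|z-v\|_P^2-\tfrac12\|x^\star-z\|_P^2\\
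&-D_{\alpha\phi}(x^\star,z)-\ip{\nabla\Phi_\alpha(z)}{x^\star-z}.
\end{align*}
Here $\|x^\star-z\|\le2+3\rho\le5$. Apply \eqref{eq:lower} with $\nu=25(1+m)=1/(4\beta)$, and then Lemma~\ref{lem:cs}(b). This yields $D_{\alpha\phi}(x^\star,z)\ge\frac\beta2\|x^\star-z\|_G^2-\xi$. Together with \eqref{eq:acc} and \eqref{eq:val}, we obtain
\begin{equation}\label{eq:pot}
\Psi^+\le\Psi-\tfrac12\|z-v\|_P^2+6\xi ,
\end{equation}
which completes the induction.

An iteration with $\alpha<1$ has $\|z-v\|_P^2\ge1/k$. By \eqref{eq:pot} and $\Psi\ge0$, there are at most $4k$ such iterations. Every other iteration multiplies $A$ by $1+1/k$, and $k\lceil\log_2(2\kappa)\rceil$ of those bring $A$ from $1/L$ to at least $2/\epsilon$. So the method stops within $T$ iterations, with $F(w)-F(x^\star)\le2/A\le\epsilon$.

\textbf{Step 5: counting queries.} Let $r_t$ be the number of directions accepted in the last call of CS in iteration $t$. Concavity of $\log\det$ and Lemma~\ref{lem:cs}(c) give
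\[
\log\det(P+\beta G)\ge\log\det P+\beta r_t\log2 .
\]
Since $\log\det P\le d\Lambda$ throughout, $\sum_tr_t=O((1+m)d\Lambda)$.

This last call also controls the earlier calls of its iteration. The subspace $V=\ker G$ has codimension at most $r_t$, and Lemma~\ref{lem:cs}(a) gives $\alpha\nabla^2\phi_i(z)\preceq8P$ as quadratic forms on $V$. By \eqref{eq:upper} and \eqref{eq:small},
\[
\alpha'\nabla^2\phi_i(u)\preceq17P\quad\text{on }V,\qquad\text{for all }i\in[n],\ u\in\mathcal C,\ \alpha'\le\alpha .
\]
By Lemma~\ref{lem:cs}(d) with $\sigma=17$ and $\tau=36$, each of the $O(\Lambda^2)$ earlier calls accepted at most $2r_t\Lambda$ directions. Iteration $t$ therefore costs $O(n\Lambda^3+r_t\Lambda^4)$ queries, and the total is
\[
O\big(nk\Lambda^4+(1+m)d\Lambda^5\big).
\]
Finally, $k^{p+2}\ge dQ/n^2$ implies $md\le2nk$. \qed

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:obl}}\label{app:lower}
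Rescaling the argument and the values leaves $\kappa$ and $Q$ unchanged. It is therefore enough to construct instances for which these two ratios do not exceed the prescribed ones.

\textbf{Quadratic instances.} To every component in this part we add $\frac L2x_d^2$, and the rest of the construction uses only the first $d-1$ coordinates. Then every $L_i$ equals $L$ exactly.

First let one uniformly random component be $\frac L2(x_1\pm R)^2$, with a random sign, and let the others be zero. A method with at most $n/10$ queries misses that component with probability at least $0.9$. Its output is then independent of the sign. With conditional probability at least $1/2$, its error is at least $LR^2/(2n)>\epsilon$. Since $0.45>1/3$, we get $N\ge n/10$.

Next take the function $g$ of Lemma~\ref{lem:wishart} in dimension $\ell\le d-1$. If all components equal $g$ and $\epsilon=1/30$, then with probability at least $0.95$ the instance belongs to a class with $\kappa=O(\ell^2)$. The lemma forces $N\ge c\ell$. Taking $\ell=\min\{d-1,\lfloor c\sqrt\kappa\rfloor\}$ proves Theorem~\ref{thm:lower}(i). If $\ell$ is below the constant required by the lemma, the bound $N\ge n/10$ suffices.

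For an oblivious method, some index $i_0$ is queried at most $N/n$ times in expectation. It is thus queried at most $20N/n$ times with probability at least $0.95$, independently of the instance. Let $f_{i_0}=g$, let the other components be zero, and take $\epsilon=1/(30n)$, so that $\kappa=O(n\ell^2)$. If $20N/n\le c\ell$, Lemma~\ref{lem:wishart} shows that the method fails with probability at least $0.9$. This is incompatible with success probability $2/3$ on a set of instances of probability $0.95$. Taking $\ell=\min\{d-1,\lfloor c\sqrt{\kappa/n}\rfloor\}$ proves Theorem~\ref{thm:obl}, with small $\ell$ handled as before.

\textbf{The instance for Theorem~\ref{thm:lower}(ii).} Fix two convex $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\chi$ vanishes on $(-\infty,1]$, and $\chi(t)=t-2$ for $t\ge3$. Hence $0\le\chi'\le1$ and $\chi(t)\ge t-2$ everywhere.
\item $\gamma$ is even and $\gamma(t)=t^2$ on $[-1,1]$. Also $\gamma''\le2$, with $\gamma''=0$ outside $[-2,2]$. Hence $|t|-1\le\gamma(t)\le4|t|$.
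\end{itemize}
Draw a uniformly random orthonormal system $v_1,\dots,v_k$. Independently, draw uniformly random distinct indices $i_1,\dots,i_k$. Let $\Pi_t$ project onto the orthogonal complement of $v_1,\dots,v_t$. Let $\mathcal N_t$ be the norm whose unit ball is $\{q_t\le16k^2\}$, where
\[
q_t(x)=\|\Pi_tx\|^2+\sum_{j\le t}\gamma(\ip{v_j}x).
\]
Put $b_t=\chi\circ\mathcal N_t$ and $b=b_k$. Put $l_1(x)=4k-\ip{v_1}x$, and $l_j(x)=\ip{v_{j-1}-v_j}x$ for $2\le j\le k$. Define
\[
f_{i_j}=b+\chi(l_j-b)\quad(j\le k),\qquad f_i=b\quad\text{for all other }i .
\]
These functions are convex, because $b$ is convex and $(l,b)\mapsto b+\chi(l-b)$ is convex and nondecreasing in $b$. They are nonnegative. They all vanish at $x^\star=4k\sum_jv_j$, since $l_j(x^\star)=0$ and $q_k(x^\star)\le16k^2$. We take $R=\|x^\star\|=4k^{3/2}$.

To bound the derivatives, consider $\Gamma(x,\lambda)=q_k(\lambda x)/k^2$ at a point $(y,1)$ with $\mathcal N_k(y)=1$. There $\|\Pi_ky\|\le4k$. The derivatives of $\gamma(\lambda\ip{v_j}x)$ of orders one to four are $O(1+|\ip{v_j}y|)$, because $\gamma'$ is bounded and $\gamma''$ has compact support. Moreover, $\sum_j(1+|\ip{v_j}y|)\le2k+16k^2$. So the derivatives of $\Gamma$ of these orders are $O(1)$, while $\partial_\lambda\Gamma\ge16$ by convexity.

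Implicit differentiation of $\Gamma(x,1/\mathcal N_k(x))=16$ now bounds the first four derivatives of $\mathcal N_k$ by a constant on $\{\mathcal N_k=1\}$. By homogeneity the same bounds hold on $\{\mathcal N_k\ge1\}$, and $b$ vanishes elsewhere. Hence $L,M\le C$. With $\epsilon=k/(2n)$, we have $\kappa\le Cnk^2$ and $Q\le Cnk^{(3p+1)/2}$.

\textbf{A simulated run.} Suppose that $N<nk/80$. Keep a counter $t$, initially zero, and answer a query $(i,x)$ as follows. First, if $t<k$ and $i=i_{t+1}$, increase $t$ by one. Then return the value and derivatives at $x$ of $b_t+\chi(l_j-b_t)$ if $i=i_j$ for some $j\le t$, and those of $b_t$ otherwise.

While the counter equals $t$, the run has not used $v_{t+1},\dots,v_k$. Conditionally on the run so far and on $v_1,\dots,v_t$, each of them is uniform on the unit sphere of the range of $\Pi_t$. By concentration on the sphere and a union bound, with probability at least
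\[
1-2(N+1)k^2e^{-(d-k)/(800k^2)}\ge0.9,
\]
every query point and the output satisfy
\begin{equation}\label{eq:hidden}
|\ip{v_j}x|\le\frac{\|\Pi_tx\|}{20k}\le\frac{\mathcal N_t(x)}5\qquad\text{for all }j>t,
\end{equation}
where $t$ is the updated counter.

On this event the simulated answers are the true ones. Indeed, for $x\ne0$, \eqref{eq:hidden} shows that $q_k=q_t$ near $x/\mathcal N_t(x)$. Thus $\mathcal N_k=\mathcal N_t$ and $b=b_t$ near $x$. Near $x=0$, both $b$ and $b_t$ vanish. It follows that $|\ip{v_j}x|\le(b(x)+2)/5$ for $j>t$. For $j\ge t+2$ we get $l_j(x)-b(x)<1$, so $f_{i_j}=b_t$ near $x$. The case $i=i_{t+1}$ cannot occur once the counter has been updated.

In the simulation, when the counter reaches $t<k$, the index $i_{t+1}$ is conditionally uniform on at least $n/2$ values. It does not affect the answers until it is queried. So it is found within the next $n/40$ queries with probability at most $1/20$. To reach $t=k$ in fewer than $nk/80$ queries, at least $k/2$ of the waits must be this short. By Markov's inequality, that has probability at most $0.1$.

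With probability at least $0.8$, therefore, the run is the true one and its output $\hat x$ satisfies $\ip{v_k}{\hat x}\le(b(\hat x)+2)/5$. In that case
\[
nF(\hat x)\ge nb(\hat x)+\sum_{j\le k}\big(l_j(\hat x)-b(\hat x)-2\big)=(n-k)b(\hat x)+2k-\ip{v_k}{\hat x}\ge k .
\]
Since $F(x^\star)=0$, the error is at least $2\epsilon$. \qed

\section{Useful Lemmas}

\begin{lemma}\label{lem:model}
Let $h$ be convex on $\R^d$ with $m$-Lipschitz $p$-th derivative, where $p\in\{2,3\}$. Let $H=\nabla^2h(u)$ and $\nu\ge\max\{1,m\|\Delta\|^{p-1}\}$. Then
\begin{align}
\nabla^2h(u+\Delta)&\preceq2H+\nu I,\label{eq:upper}\\
D_h(u+\Delta,u)&\ge\frac1{8\nu}\,\Delta^\top H(H+I)^{-1}H\Delta .\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
For $p=2$, \eqref{eq:upper} is immediate. For $p=3$, Taylor's formula gives $\nabla^2h(u+\Delta)+\nabla^2h(u-\Delta)\preceq2H+m\|\Delta\|^2I$, and the second summand is positive semidefinite.

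For \eqref{eq:lower}, translate and subtract an affine function, so that $u=0$, $h(0)=0$ and $\nabla h(0)=0$. Then $h\ge0$. Put
\[
s=\tfrac14(H+\nu I)^{-1}H\Delta,\qquad y=\Delta-s .
\]
Both vectors have norm at most $\|\Delta\|$. By convexity, $h(\Delta)\ge h(s)+\ip{\nabla h(s)}y\ge\ip{\nabla h(s)}y$.

If $p=2$, then $\|\nabla h(s)-Hs\|\le\frac m2\|s\|^2$, so $h(\Delta)\ge\ip{Hs}y-\frac\nu2\|s\|^2$. If $p=3$, let $\mathcal T=\nabla^3h(0)$. Taylor's formula gives
\[
\ip{\nabla h(s)}y\ge\ip{Hs}y+\tfrac12\mathcal T[s,s,y]-\tfrac\nu6\|s\|^2,\qquad
0\le s^\top\nabla^2h(y)s\le\|s\|_H^2+\mathcal T[s,s,y]+\tfrac\nu2\|s\|^2 .
\]
In both cases,
\[
h(\Delta)\ge\ip{Hs}\Delta-2\|s\|_{H+\nu I}^2=\tfrac18\Delta^\top H(H+\nu I)^{-1}H\Delta .
\]
To conclude, use $H+\nu I\preceq\nu(H+I)$.
\end{proof}

\begin{lemma}\label{lem:cs}
Let $P\succeq I$, $\tau\ge2$, $H_i\succeq0$ and $e^\Lambda\ge\max\{\|\sum_iH_i\|,Cnd\}$, and put $\xi=e^{-\Lambda}$. Suppose that each product $H_is$ is computed with error at most $\xi^5\|s\|$. Let Algorithm~\ref{alg:cs} accept $r$ directions in total and return $G$. Then it uses $O((n+r)\Lambda)$ queries, and $G$ is positive semidefinite with rank at most $r$. Moreover, with probability at least $1-2nd^{3/2}\xi$:
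\begin{enumerate}
\item[(a)] $H_i\preceq4\tau(P+G)$ for all $i$.
\item[(b)] $G\preceq\sum_iH_i(H_i+I)^{-1}H_i+\xi I\preceq\sum_iH_i+\xi I$. For exact products, the term $\xi I$ can be omitted.
\item[(c)] $\det(P+G)\ge\tau^r\det P$.
\item[(d)] If $H_i\preceq\sigma P$ for all $i$, as quadratic forms on a common subspace of codimension $r_0$, and $\tau\ge2(1+\sigma)$, then $r\le2r_0\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $n+r$ tests, each using $O(\Lambda)$ products. Each acceptance adds one column to $S$ and one to $Y$. With exact products, \eqref{eq:nys} is equivalent to
\begin{equation}\label{eq:var}
x^\top H[\mathcal S]x=\max_{s\in\mathcal S}\ 2\ip{Hs}x-\|s\|_{H+I}^2 .
\end{equation}
Thus $H[\mathcal S]\preceq H(H+I)^{-1}H\preceq H$. Also $H[\mathcal S]=\sum_l(He_l)(He_l)^\top$ for any $(H+I)$-orthonormal basis $(e_l)$ of $\mathcal S$. Enlarging $\mathcal S$ by one dimension therefore adds a positive semidefinite matrix of rank at most one, and this matrix is dominated by $H$.

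Let $\bar B$ be the matrix that exact products would give for the subspaces actually selected so far. It increases during the run. The computed matrices inverted in \eqref{eq:nys} have eigenvalues at least $1/2$, so $G\succeq0$ and, at all times,
\begin{equation}\label{eq:round}
\|B-\bar B\|\le Cn\sqrt d\,e^{2\Lambda}\xi^5\le\xi,\qquad(1-\xi)\bar B\preceq B\preceq(1+\xi)\bar B .
\end{equation}
This proves (b).

An accepted vector satisfies $\|s\|_{H_i}^2\ge\frac32\tau\|s\|_{\bar B}^2$, by \eqref{eq:round} and the bound on the product error. Let $\bar B^+$ be the matrix after the update. Taking $x=s$ in \eqref{eq:var} and using $P\succeq I$ gives $\|s\|_{\bar B^+}^2\ge\|s\|_{H_i}^2$. In particular, $s$ was not already in $\mathcal S$, so $r\le nd$. Since $\bar B^+\succeq\bar B$, the determinant grows by a factor of at least $\frac32\tau$. At the end of the run,
\begin{equation}\label{eq:det}
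\det\bar B\ge(\tfrac32\tau)^r\det P .
\end{equation}
If $r\ge1$, (c) follows from $(1-\xi)^d\ge2/3$. If $r=0$, it is trivial.

For (d), change coordinates so that $P=I$, and let $V$ be the subspace. Compressed to $V$, each of the $r$ rank-one increments has norm at most $\sigma$. It therefore multiplies the determinant of the compression by at most $1+\sigma$. Fischer's inequality for the blocks $V$ and $V^\perp$ gives
\[
\det\bar B\le(1+\sigma)^r(1+e^\Lambda)^{r_0}.
\]
Comparing with \eqref{eq:det} yields $3^r\le(1+e^\Lambda)^{r_0}$, and hence (d).

For (a), consider a test in which $E=B^{-1/2}H_iB^{-1/2}$ has top eigenvalue $\lambda>3\tau$. Except with probability $\sqrt d\,\xi$, the component of $g$ along a top eigenvector has size at least $\xi$. Then $y=E^qg$ has $\|y\|\ge\lambda^q\xi$. Eigenvalues below $\frac56\lambda$ carry at most a fraction $(5/6)^{2q}\xi^{-2}\le0.04$ of $\|y\|^2$. So the Rayleigh quotient of $E$ at $y$ is at least $0.8\lambda$.

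The computed vector $B^{1/2}s$ differs from $y$ by at most $(\lambda+\xi^5)^q-\lambda^q\le2q\xi^4\|y\|$. Its computed quotient is therefore at least $0.7\lambda>2\tau$, and $s$ is accepted. There are at most $2nd$ tests. With the stated probability, the algorithm thus leaves component $i$ only when $H_i\preceq3\tau B$. Part (a) follows from \eqref{eq:round} and the monotonicity of $\bar B$.
\end{proof}

The next lemma is the argument of \citet{kovalev}, written so that smoothness is needed only on the constraint set.

\begin{lemma}\label{lem:svrg}
Let the $\psi_i$ be twice continuously differentiable, with $0\preceq\nabla^2\psi_i\preceq L'B$ and $\nabla^2\psi\succeq\mu'B\succ0$ on $\mathcal C$. Let $\bar u$ minimize $\psi$ over $\mathcal C$, and define
\[
\mathcal D(u)=\ip{\nabla\psi(u)-\nabla\psi(\bar u)}{u-\bar u},\qquad\mathcal V=\|u-\bar u\|_B^2+\frac n{9L'}\mathcal D(y).
\]
If $u,y\in\mathcal C$, one step of \eqref{eq:svrg} satisfies $\E\mathcal V^+\le\max\{1-\frac{\mu'}{6L'},1-\frac1{2n}\}\,\mathcal V$.
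\end{lemma}
\begin{proof}
Change coordinates so that $B=I$, and put $\eta=1/(6L')$. The average of $\nabla^2\psi_i$ on the segment from $\bar u$ to $u$ lies between $0$ and $L'I$. Hence $\E_i\|\nabla\psi_i(u)-\nabla\psi_i(\bar u)\|^2\le L'\mathcal D(u)$. The unbiased gradient estimate $g$ in \eqref{eq:svrg} therefore satisfies
\[
\E\|g-\nabla\psi(\bar u)\|^2\le2L'\big(\mathcal D(u)+\mathcal D(y)\big).
\]
The points $u^+$ and $\bar u$ are the projections onto $\mathcal C$ of $u-\eta g$ and $\bar u-\eta\nabla\psi(\bar u)$. So
\[
\E\|u^+-\bar u\|^2\le\|u-\bar u\|^2-2\eta\mathcal D(u)+2\eta^2L'\big(\mathcal D(u)+\mathcal D(y)\big).
\]
Also $\E\mathcal D(y^+)=\frac1n\mathcal D(u)+(1-\frac1n)\mathcal D(y)$, and $n/(9L')=4n\eta^2L'$. Adding gives
\[
\E\mathcal V^+\le\|u-\bar u\|^2-\eta\mathcal D(u)+\Big(1-\frac1{2n}\Big)\frac n{9L'}\mathcal D(y).
\]
Finally, $\mathcal D(u)\ge\mu'\|u-\bar u\|^2$.
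\end{proof}

\begin{lemma}\label{lem:wishart}
Let $\ell\ge C$ and $W=XX^\top$, where $X$ is an $\ell\times\ell$ matrix with independent standard Gaussian entries. Let $g(x)=\frac12x^\top Wx-x_1$. With probability at least $0.95$, $g$ is $C\ell$-smooth and its minimizer has squared norm at most $C\ell$. Any method making at most $c\ell$ queries to $g$ has error at least $1/28$ with probability at least $0.95$.
\end{lemma}
\begin{proof}
For a fixed unit vector $e$, the variable $1/(e^\top W^{-1}e)$ has the $\chi^2_1$ law. Each of the bounds $\|W\|\le C\ell$ and $\|W^{-1}\|\le C\ell$ holds with probability at least $0.99$ \citep{edelman}. The first claim follows from $\|W^{-1}e_1\|^2\le\|W^{-1}\|\,e_1^\top W^{-1}e_1$.

For the second claim, we may assume that the method observes products of $W$ with $T$ adaptively chosen orthonormal vectors. At the cost of one more product, its output lies in their span. Minimize $g$ over the coordinates along the first $t$ of these vectors. Up to a constant, this leaves a function $\frac12x^\top W_tx-\ip{r_t}x$ on their orthogonal complement. Here $W_t$ is a Schur complement, $r_t$ is determined by the answers, and $r_0=e_1$. The final error is at least $\frac12r_T^\top W_T^{-1}r_T$.

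Given the first $t$ answers, $W_t$ is a square Wishart matrix of size $j=\ell-t$, as observed by \citet{bhsw}. To see this inductively, rotate the next query to the first coordinate. The Bartlett decomposition gives
\[
W_t=\begin{pmatrix}s&\sqrt s\,z^\top\\ \sqrt s\,z&zz^\top+W_{t+1}\end{pmatrix},
\]
where $s\sim\chi_j^2$, $z\sim N(0,I_{j-1})$ and the square Wishart matrix $W_{t+1}$ are independent. The new answer reveals exactly $(s,z)$.

Write $r_t=(a,b)$ in these coordinates. Then $r_{t+1}=b-az/\sqrt s$, and
\[
\|r_{t+1}\|^2-\|r_t\|^2=a^2\big(\|z\|^2/s-1\big)-2a\ip bz/\sqrt s .
\]
This increment has conditional mean $a^2/(j-2)\ge0$ and conditional second moment at most $C\|r_t\|^4/j$. For $T\le\ell/2$, we get $\E\|r_T\|^2\ge1$ and $\E\|r_T\|^4\le e^{CT/\ell}$. Hence
\[
\E\big(\|r_T\|^2-1\big)^2\le e^{CT/\ell}-1 .
\]
If $T/\ell$ is a sufficiently small constant, then $\|r_T\|^2\ge1/2$ with probability at least $0.99$. Given the answers, $r_T^\top W_T^{-1}r_T$ is distributed as $\|r_T\|^2/\chi_1^2$, and $\Pr(\chi_1^2\le7)\ge0.99$. The error is thus at least $1/28$ with probability at least $0.98$.
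\end{proof}

\end{document}
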